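\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of a corrected duality theorem for importance sampling of L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A duality theorem of Genin and Tankov removes the rate function from the search for an asymptotically optimal Esscher transform of a L\'evy process. We show by a counterexample that the statement in their 2016 preprint needs a correction, and give a short proof of the corrected theorem. Under their assumptions (a concave log-payoff which can be approximated along absolutely continuous paths, and a cumulant generating function with bounded domain), the duality holds when the Esscher parameter ranges over bounded functions. Their original conclusion, in which the parameter is a measure, holds if the log-payoff is also bounded below on some ball of the uniform norm. This is true of every pay-off they treat. The proof rests on Young's inequality, one separation of convex sets, and strict convexity.
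\end{abstract}

\section{Introduction}

The purpose of this paper is to correct, and to prove by a short argument, the duality theorem behind the importance sampling method of Genin and Tankov \cite{GT} for exponential L\'evy models.

In these models the log-returns of $n$ assets form a L\'evy process $X$ on $[0,T]$, and an option with log-payoff $H$ has price $\mathbb E[e^{H(X)}]$. The method samples $X$ under a probability with density proportional to $\exp(\int X_t\cdot\theta(dt))$, where $\theta$ belongs to the space $M$ of bounded $\mathbb R^n$-valued measures on $[0,T]$. The large deviations principle of L\'eonard \cite{Leonard} suggests choosing $\theta$ to minimize the variance proxy
\begin{equation}\label{F}
F(\theta)=\sup_{x\in V_r}\Big\{2H(x)-\int_{[0,T]}x_t\cdot\theta(dt)-\bar J(x)\Big\}+\int_0^TG(\theta([t,T]))\,dt .
\end{equation}
Here $G$ is the cumulant generating function of $X_1$, $V_r$ is the space of paths of bounded variation, and $\bar J$ is the rate function. Theorem 2 of \cite{GT} compares $F$ with the simpler functional
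\begin{equation}\label{R}
R(\theta)=\sup_{x\in V_r}\Big\{H(x)-\int_{[0,T]}x_t\cdot\theta(dt)\Big\}+\int_0^TG(\theta([t,T]))\,dt .
\end{equation}
It assumes that $G$ has bounded domain, that $H$ is concave and upper semicontinuous on absolutely continuous paths, and that $H$ can be approximated along such paths. Its conclusion is that
\begin{equation}\label{dual}
\inf_{M}F=2\inf_{M}R,\quad\text{and every minimizer of $F$ minimizes $R$.}
\end{equation}

Results of this type go back to Glasserman, Heidelberger and Shahabuddin \cite{GHS} for Gaussian vectors and to Guasoni and Robertson \cite{GR} for the Black--Scholes model. Grbac, Krief and Tankov \cite[Theorem 5.4]{GKT} quote a variant of \eqref{dual} for continuous $H$ and apply it to affine stochastic volatility models. Our references to \cite{GT} are to the preprint of August 2016. We have not consulted the journal version \cite{GT20} and make no claim about it.

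The statement of \cite{GT} cannot be proved verbatim, because it is false. Proposition \ref{counter.prop} gives a bounded pay-off which meets all its hypotheses and has $\inf F<2\inf R$. Our main result, Theorem \ref{main.thm}, establishes the following instead.
\begin{itemize}
\item Under the hypotheses of \cite{GT}, even without semicontinuity, the duality holds when the functions $t\mapsto\theta([t,T])$ are replaced by arbitrary bounded functions.
\item The conclusion \eqref{dual} holds as written, with both infima attained, if $H$ is also bounded below on some ball of the uniform norm. This condition follows from the continuity which \cite[Proposition 1]{GT} requires in order to derive the proxy, and it holds in all examples of \cite{GT}.
\end{itemize}

The argument of \cite{GT} exchanges an infimum and a supremum in \eqref{F} by means of a quadratic penalization, a saddle point of the penalized problem, weak$^*$ compactness, weak lower semicontinuity and an approximation by Lusin's theorem. We need none of these. Young's inequality traps $F$ between a constant and $2R$, one separating hyperplane shows that the two bounds meet, and strict convexity identifies the minimizers.

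The ingredients are classical. Comparing the proxy with twice the maximum of the log-payoff minus the rate function is an idea from \cite{GHS,GR}, and the use of $L^\infty$ as dual space comes from \cite{GT}. The separation step is the standard proof of Fenchel--Rockafellar duality \cite{Rock66}, \cite[Theorem 1.12]{Brezis}, and Lemma \ref{conj.lm} is a simple case of the conjugacy of integral functionals \cite{Rock68}. We prove both here. From convex analysis and duality theory we quote only the Hahn--Banach theorem, the duals of $L^1$ and $C([0,T])$, and biconjugation in $\mathbb R^n$.

Section \ref{prelim.sec} fixes the notation and proves two elementary lemmas. Section \ref{main.sec} contains the theorem, its proof and an extension to Merton's model. Section \ref{ex.sec} checks the assumptions for the usual pay-offs and gives the counterexample. An interpolation lemma, needed only in Section \ref{ex.sec}, is proved in the Appendix.

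\section{The rate function and its conjugate}\label{prelim.sec}

\paragraph{Spaces and topologies}
Let $D$ be the space of right-continuous paths $x:[0,T]\to\mathbb R^n$ with left limits and $x_0=0$. Let $V_r$ and $V_r^{ac}$ be its subspaces of paths of bounded variation and of absolutely continuous paths. The topology $\sigma(D,M)$ is generated by the maps $x\mapsto\int x_t\cdot\theta(dt)$, $\theta\in M$. The convention $x_0=0$ is implicit in \cite[Theorem 2]{GT}, whose approximation hypothesis cannot hold at a path with $x_0\ne0$.

We give $V_r^{ac}$ the norm $\|x\|=\int_0^T|\dot x_t|\,dt$, which dominates the uniform norm $\|x\|_\infty$. Since $x\mapsto\dot x$ is an isometry onto $L^1$, the continuous linear functionals on $V_r^{ac}$ are
$$
\langle x,y\rangle=\int_0^T\dot x_t\cdot y_t\,dt,\qquad y\in L^\infty=L^\infty([0,T];\mathbb R^n).
$$
The \emph{tail} of $\theta\in M$ is the function $y^\theta_t=\theta([t,T])$. By Fubini's theorem,
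\begin{equation}\label{fubini}
\int_{[0,T]}x_t\cdot\theta(dt)=\langle x,y^\theta\rangle,\qquad x\in V_r^{ac}.
\end{equation}

\paragraph{Preliminaries on L\'evy processes}
The function $G(\lambda)=\log\mathbb E[e^{\lambda\cdot X_1}]$ vanishes at $0$, is convex by H\"older's inequality and is lower semicontinuous by Fatou's lemma. The two assumptions of \cite{GT} on $X$ thus amount to the following. The first is used only in the counterexample.
\begin{itemize}
\item[(A1)] $G$ is finite near the origin.
\item[(A2)] There is $\rho>0$ such that $G(\lambda)=+\infty$ for $|\lambda|>\rho$.
\end{itemize}
Let $L(v)=\sup_\lambda\{v\cdot\lambda-G(\lambda)\}\in[0,\infty]$. For $y\in L^\infty$ and $x\in V_r^{ac}$ put
$$
\Lambda(y)=\int_0^TG(y_t)\,dt,\qquad I(x)=\int_0^TL(\dot x_t)\,dt.
$$
Both functionals are convex, and $\Lambda>-\infty$ because $G$ has an affine minorant. Under (A2), $g=\min G$ is finite and $L(v)\le\rho|v|-g$, so that
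\begin{equation}\label{growth}
0\le I(x)\le\rho\|x\|-Tg.
\end{equation}
The rate function in \eqref{F} is defined by
\begin{equation}\label{J}
\bar J(x)=\sup_{\mu\in M}\Big\{\int_{[0,T]}x_t\cdot\mu(dt)-\Lambda(y^\mu)\Big\},\qquad x\in V_r.
\end{equation}

\begin{lemma}\label{conj.lm}
For every $y\in L^\infty$,
$$
\Lambda(y)=\sup_{x\in V_r^{ac}}\{\langle x,y\rangle-I(x)\}.
$$
In particular, $\bar J\le I$ on $V_r^{ac}$.
\end{lemma}

\begin{proof}
Integrating Young's inequality $v\cdot\lambda\le L(v)+G(\lambda)$ gives ``$\ge$'', and then $\bar J\le I$ by \eqref{fubini}. Conversely, a proper lower semicontinuous convex function on $\mathbb R^n$ equals its biconjugate \cite[Theorem 12.2]{Rock70}. So, if the points $(v_j,L(v_j))$, $j\geq1$, are dense in $\{(v,L(v)):L(v)<\infty\}$, then
$$
G_k(\lambda):=\max_{j\le k}\{v_j\cdot\lambda-L(v_j)\}\ \uparrow\ G(\lambda).
$$
Let $\dot x_t$ be the first $v_j$ which attains $G_k(y_t)$. Then $\langle x,y\rangle-I(x)=\int_0^TG_k(y_t)\,dt$, and this tends to $\Lambda(y)$ by monotone convergence.
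\end{proof}

\begin{lemma}\label{strict.lm}
Suppose that $X_1$ is not concentrated on a hyperplane, as is the case under (A2). If $y\ne y'$ in $L^\infty$ and $\Lambda(y),\Lambda(y')<\infty$, then $2\Lambda(\frac{y+y'}2)<\Lambda(y)+\Lambda(y')$.
\end{lemma}

\begin{proof}
If $\lambda\cdot X_1$ is a.s.\ constant for some $\lambda\neq0$, then $G$ is finite on the line $\mathbb R\lambda$, which (A2) excludes. For $\lambda\ne\lambda'$ in the domain of $G$, the variables $e^{\lambda\cdot X_1/2}$ and $e^{\lambda'\cdot X_1/2}$ are not proportional. The Cauchy--Schwarz inequality therefore gives $2G(\frac{\lambda+\lambda'}2)<G(\lambda)+G(\lambda')$, and it remains to integrate.
\end{proof}

\section{Main results}\label{main.sec}

We consider the following assumptions on a log-payoff $H:V_r\to[-\infty,\infty)$.
\begin{itemize}
\item[(H1)] On $V_r^{ac}$, $H$ is concave and not identically $-\infty$.
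\item[(H2)] Every $x\in V_r$ with $H(x)>-\infty$ is the $\sigma(D,M)$-limit of paths $x^j\in V_r^{ac}$ such that $H(x^j)\to H(x)$.
\item[(H3)] For some $x^0\in V_r^{ac}$ and $\delta>0$, $H$ is bounded below on the set $\{x^0+u: u\in V_r^{ac},\ \|u\|_\infty\le\delta\}$.
\end{itemize}
Apart from the trivial case $H\equiv-\infty$, the hypotheses of \cite[Theorem 2]{GT} imply (A2), (H1) and (H2). The only addition is (H3).

The analogues of $F$ and $R$ for a parameter $y\in L^\infty$ are
\begin{align*}
\mathcal F(y)&=\sup_{x\in V_r^{ac}}\{2H(x)-\langle x,y\rangle-I(x)\}+\Lambda(y),\\
\mathcal R(y)&=\sup_{x\in V_r^{ac}}\{H(x)-\langle x,y\rangle\}+\Lambda(y).
\end{align*}
We also set $m=\sup_{x\in V_r^{ac}}\{H(x)-I(x)\}$. Under (A2) and (H1), none of the suprema in $F$, $R$, $\mathcal F$, $\mathcal R$ and $m$ equals $-\infty$, so the sums are well defined.

\begin{theorem}\label{main.thm}
Let (A2), (H1) and (H2) hold.
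\begin{itemize}
\item[i.] $\min_{L^\infty}\mathcal F=2\min_{L^\infty}\mathcal R=2m$. If $m<\infty$, then $\mathcal F$ and $\mathcal R$ have the same unique minimizer $\bar y$.
\item[ii.] If $\inf_MR=m$, then \eqref{dual} holds.
\item[iii.] If (H3) holds, then \eqref{dual} holds and both infima are attained. When $m<\infty$, the minimizers of $F$ and of $R$ are exactly the measures with tail $\bar y$, and any two of them agree on $(0,T]$.
\end{itemize}
\end{theorem}

\begin{remark}\label{gap.rem}
The hypothesis of part ii says that the infimum of $\mathcal R$ over tails of measures equals its infimum over $L^\infty$. Step 3 of the proof in \cite{GT} asserts that this is always so (there for the log-payoff $2H$). The approximation used in that step converges for each fixed $x$, which does not control the supremum over $x$. The equality fails for the pay-off of Proposition \ref{counter.prop}.
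\end{remark}

\begin{proof}[Proof of Theorem \ref{main.thm}]
Step 1: two-sided bounds. Let $\Lambda(y)<\infty$ and $x\in V_r^{ac}$. Using $-I(x)\le\Lambda(y)-\langle x,y\rangle$ twice, we get
$$
2H(x)-2I(x)\le 2H(x)-\langle x,y\rangle-I(x)+\Lambda(y)\le 2H(x)-2\langle x,y\rangle+2\Lambda(y).
$$
Taking suprema over $x$ gives
\begin{equation}\label{sand1}
2m\le\mathcal F(y)\le2\mathcal R(y),\qquad y\in L^\infty,
\end{equation}
the case $\Lambda(y)=\infty$ being trivial. Similarly,
\begin{equation}\label{sand2}
\mathcal F(y^\theta)\le F(\theta)\le2R(\theta)=2\mathcal R(y^\theta),\qquad\theta\in M.
\end{equation}
Here the first inequality follows from $\bar J\le I$ and \eqref{fubini}, the second from the choice $\mu=\theta$ in \eqref{J}, and the equality from (H2) and \eqref{fubini}. If $m=\infty$, all four functionals are identically $+\infty$ and there is nothing left to prove. We now assume $m<\infty$.

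Step 2: separation. The subset
$$
\mathcal C=\{(x-z,s):\ x,z\in V_r^{ac},\ s<H(x)-I(z)-m\}
$$
of $V_r^{ac}\times\mathbb R$ is convex, and it misses $(0,0)$ by the definition of $m$. Fix $x$ with $H(x)>-\infty$ and take $z=x-u$ with $\|u\|\le1$. By \eqref{growth}, this shows that $(0,-c)$ is an interior point of $\mathcal C$ for large $c>0$. The Hahn--Banach theorem thus gives a nonzero functional $(u,s)\mapsto as-\langle u,\bar y\rangle$, with $\bar y\in L^\infty$, which is nonpositive on $\mathcal C$. It is negative at the interior point, so $a>0$, and we may take $a=1$. Then
\begin{equation}\label{sep}
\{H(x)-\langle x,\bar y\rangle\}+\{\langle z,\bar y\rangle-I(z)\}\le m\qquad\text{for all }x,z\in V_r^{ac}.
\end{equation}
Taking suprema over $x$ and $z$ and using Lemma \ref{conj.lm}, we find $\mathcal R(\bar y)\le m$. By \eqref{sand1}, $\mathcal F(\bar y)=2\mathcal R(\bar y)=2m$.

Step 3: uniqueness. The functional $\mathcal F$ is a supremum of affine functions plus $\Lambda$. By Lemma \ref{strict.lm}, $\bar y$ is its only minimizer. By \eqref{sand1}, it is also the only minimizer of $\mathcal R$. This proves part i.

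If $\inf_MR=m$, then $\inf_MF=2m$ by \eqref{sand1} and \eqref{sand2}. The same inequalities give
$$
F(\theta)=2m\ \Longrightarrow\ y^\theta=\bar y\ \Longrightarrow\ R(\theta)=m\ \Longrightarrow\ F(\theta)=2m,
$$
which proves part ii.

Step 4: $\bar y$ is a tail. Under (H3), inequality \eqref{sep} with $x=x^0+u$ and $z=x^0$ shows that $\langle u,\bar y\rangle$ is bounded below for $\|u\|_\infty\le\delta$. Hence $\langle\cdot,\bar y\rangle$ is continuous for the uniform norm. By the Hahn--Banach and Riesz theorems, it is given by integration against some $\bar\theta\in M$. Then $y^{\bar\theta}=\bar y$ by \eqref{fubini}, so $R(\bar\theta)=m$ and Step 3 applies. Finally, tails are left-continuous, so two measures whose tails agree almost everywhere coincide on $(0,T]$. This proves part iii.
\end{proof}

\paragraph{Unbounded domains}
Remark 1 of \cite{GT} anticipates a similar result for Merton's model, where (A2) fails, and suggests Orlicz spaces. Under (H3) the proof above already gives the duality.

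\begin{proposition}\label{merton.prop}
Theorem \ref{main.thm} remains true without (A2) if $X_1$ is not concentrated on a hyperplane and (H3) holds with $I(x^0)<\infty$.
\end{proposition}

\begin{proof}
Assumption (A2) was used for Lemma \ref{strict.lm}, which still applies, to bound the suprema from below, and to find an interior point of $\mathcal C$. The path $x^0$ keeps the suprema above $-\infty$. For the interior point, take $x=x^0+u$ and $z=x^0$ with $\|u\|\le\delta$, and recall that $\|u\|_\infty\le\|u\|$.
\end{proof}

In Merton's model with nondegenerate Gaussian jumps, $X_1$ has full support. Hence $\mathbb E[e^{\lambda\cdot(X_1-v)}]\ge\min_O\mathbb P[X_1-v\in O]>0$, where $O$ ranges over the $2^n$ orthants, and so $L$ is finite everywhere. After halving $\delta$, the centre $x^0$ in (H3) can be taken piecewise linear, and then $I(x^0)<\infty$. Thus (H1)--(H3) imply \eqref{dual} in this model.

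\section{Examples}\label{ex.sec}

We first verify (H1)--(H3) for the pay-offs of \cite{GT}, and then show that (H3) cannot simply be omitted.

\paragraph{Continuous pay-offs}
Let $H\not\equiv-\infty$ be concave on $V_r$. Suppose, as in \cite[Proposition 1]{GT}, that the set $\{H>-\infty\}$ is open and that $H$ is continuous on it for $\sigma(D,M)$. Lemma \ref{interp.lm} gives (H2), and hence (H1). Since the uniform topology is finer than $\sigma(D,M)$, (H3) holds around any $x^0\in V_r^{ac}$ with $H(x^0)>-\infty$. The same applies with the topology of pointwise convergence in place of $\sigma(D,M)$.

\paragraph{European pay-offs}
Let $H(x)=h(x_T)$, with $h:\mathbb R^n\to[-\infty,\infty)$ concave and finite near some point $v$. This includes the basket put, $h(w)=\log(K-\sum_ie^{w_i})^+$ with $K>0$. Assumption (H1) is clear, and Lemma \ref{interp.lm} with $E=\{T\}$ gives (H2). A concave function on $\mathbb R^n$ is continuous in the interior of its domain, so (H3) holds with $x^0_t=tv/T$.

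\paragraph{Asian put option}
Let $n=1$, $K>0$ and $H(x)=\log\big(K-\frac1T\int_0^Te^{x_t}dt\big)^+$. This is a nondecreasing concave function of a concave functional, hence concave. Lemma \ref{interp.lm} and dominated convergence give (H2). If $x^0_t=-Nt$ with $N\ge 2e/(KT)$, then $H(x^0+u)\ge\log(K/2)$ for $\|u\|_\infty\le1$, which gives (H3).

\paragraph{A counterexample}
The log-payoff below is upper semicontinuous for $\sigma(D,M)$, and hence for the uniform norm and for the norm of $V_r^{ac}$. It therefore meets the hypotheses of \cite[Theorem 2]{GT}, whichever of these topologies is intended.

\begin{proposition}\label{counter.prop}
Let $n=1$ and let $X$ satisfy (A1) and (A2), as the variance gamma process does. There is a concave function $H:D\to[-\infty,\infty)$ which is bounded above, upper semicontinuous for $\sigma(D,M)$, finite on $V_r$ and satisfies (H2), such that
$$
\inf_MF<2\inf_MR<\infty.
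$$
\end{proposition}

\begin{proof}
Choose $r>0$ with $G(-r)<\infty$, and a constant $c>T|G(-r)|-2Tg\geq0$. Put $s_k=T/(2k)$ and $u_k=T/(2k+1)$ for $k\ge1$, and define
$$
\ell_N(x)=2\rho\,x_{s_N}+\frac r2\sum_{k<N}(x_{u_k}-x_{s_k}),\qquad H(x)=\min\Big\{c,\ \inf_{N\ge1}\ell_N(x)\Big\}.
$$
As an infimum of $\sigma(D,M)$-continuous affine functions, $H$ is concave and upper semicontinuous. It is finite on $V_r$ because the sums are bounded by the total variation of $x$. It depends only on the values of $x$ at the times $s_k$ and $u_k$, so Lemma \ref{interp.lm} gives (H2). Also $R(0)\le c$.

We first bound $F(0)$ from above. The tail of $\mu_N=r\sum_{k<N}(\delta_{u_k}-\delta_{s_k})$ takes only the values $0$ and $-r$. Hence, by \eqref{J}, for $x\in V_r$,
$$
2H(x)\le4\rho\,x_{s_N}+\int_{[0,T]}x_t\,\mu_N(dt)\le4\rho\,x_{s_N}+\bar J(x)+T|G(-r)|.
$$
Since $x_{s_N}\to x_0=0$ as $N\to\infty$, we obtain $F(0)\le T|G(-r)|$.

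We next bound $R$ from below. Let $\Lambda(y^\theta)<\infty$. Then $|y^\theta_t|\le\rho$ almost everywhere, and letting $t\downarrow0$ gives $\theta((0,T])\le\rho$. Consider the paths
$$
z^j=\frac c{2\rho}\mathbf 1_{[u_j,T]}+\frac{2c}r\mathbf 1_{[u_j,s_j)}\in V_r.
$$
For $N\le j$, the first term of $\ell_N(z^j)$ equals $c$ and the sum vanishes. For $N>j$, the first term vanishes and the sum contributes $c$, through $k=j$. Thus $H(z^j)=c$. Since the intervals $[u_j,s_j)$ are disjoint, $\theta([u_j,s_j))\to0$, and so
$$
\int_{[0,T]}z^j_t\,\theta(dt)\ \longrightarrow\ \frac c{2\rho}\,\theta((0,T])\le\frac c2 .
$$
Therefore $R(\theta)\ge c/2+Tg$, and this also holds when $\Lambda(y^\theta)=\infty$. We conclude that $2\inf_MR\ge c+2Tg>F(0)$.
\end{proof}

\section*{Appendix}

\begin{lemma}\label{interp.lm}
Let $x\in V_r$, and let $E\subset[0,T]$ have no accumulation point other than $0$. There is a uniformly bounded sequence of paths $x^j\in V_r^{ac}$ which agree with $x$ on $E$ and converge to $x$ at every point, hence also for $\sigma(D,M)$.
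\end{lemma}

\begin{proof}
Enumerate the jump times of $x$. Let $\Pi_j$ consist of $E$, the first $j$ jump times (all of them, if there are fewer) and the points $iT/j$, $0\le i\le j$. This set has finitely many points in each $[\varepsilon,T]$, $\varepsilon>0$. Let $x^j$ interpolate $x$ linearly between the points of $\Pi_j$. Then $\int_0^T|\dot x^j_t|\,dt$ is at most the total variation of $x$, and $x^j$ is continuous at $0$ because $x$ is. Hence $x^j\in V_r^{ac}$, and $\|x^j\|_\infty\le\|x\|_\infty$. At a jump time, $x^j_t=x_t$ for large $j$. At any other time, $x^j_t\to x_t$ because the mesh tends to zero. Convergence for $\sigma(D,M)$ follows by dominated convergence.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Brezis} H. Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, 2011.

\bibitem{GT} A. Genin and P. Tankov, \emph{Optimal importance sampling for L\'evy processes}, arXiv:1608.04621, August 2016.

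\bibitem{GT20} A. Genin and P. Tankov, \emph{Optimal importance sampling for L\'evy processes}, Stochastic Processes and their Applications, 130 (2020), pp.~20--46.

\bibitem{GHS} P. Glasserman, P. Heidelberger and P. Shahabuddin, \emph{Asymptotically optimal importance sampling and stratification for pricing path-dependent options}, Mathematical Finance, 9 (1999), pp.~117--152.

\bibitem{GKT} Z. Grbac, D. Krief and P. Tankov, \emph{Long-time trajectorial large deviations for affine stochastic volatility models and application to variance reduction for option pricing}, arXiv:1809.06153, 2018.

\bibitem{GR} P. Guasoni and S. Robertson, \emph{Optimal importance sampling with explicit formulas in continuous time}, Finance and Stochastics, 12 (2008), pp.~1--19.

\bibitem{Leonard} C. L\'eonard, \emph{Large deviations for Poisson random measures and processes with independent increments}, Stochastic Processes and their Applications, 85 (2000), pp.~93--121.

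\bibitem{Rock66} R. T. Rockafellar, \emph{Extension of Fenchel's duality theorem for convex functions}, Duke Mathematical Journal, 33 (1966), pp.~81--89.

\bibitem{Rock68} R. T. Rockafellar, \emph{Integrals which are convex functionals}, Pacific Journal of Mathematics, 24 (1968), pp.~525--539.

\bibitem{Rock70} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\end{thebibliography}

\end{document}
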